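# A Tight Regret Analysis of Backprompting with Unobservable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Code assistants that revise their output after running tests can be modeled as Thompson samplers whose reward has an unobservable component. For this model, Menet et al. (2026) bound the learnable regret by $O(\sqrt{T\Gamma_T\log N})$, where $T$ is the horizon, $\Gamma_T$ the cumulative uncertainty, and $N$ the number of actions. We determine the worst-case regret for every distribution of the unobservable component, up to a universal constant. First, we prove a stronger bound under the same assumptions, in terms of the concavity defect of an explicit function on the simplex. Second, we prove a matching lower bound for each distribution under general feedback, and transfer it to noiseless feedback on a larger action set. It follows that the square-root rate occurs only if some difference of unobservable rewards has an atom. We also characterize the distributions with regret $O(\Gamma_T)$. They include independent Laplace rewards, for which neither $\sqrt T$ nor $\log N$ appears. Finally, when the observable reward is the pass rate on at most $K$ tests, we remove the square root for every distribution.

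## 1 Introduction

Code assistants commonly work in a loop. They propose a program and a test suite, run one against the other, and read the result before trying again (Shinn et al., 2023; Chen et al., 2024). Such *backprompting* teaches the assistant how the execution environment behaves. It cannot reveal the part of the user's intent that the task description leaves out.

Menet et al. (2026) model this loop as Thompson sampling on a reward $r=r_{obs}+r_{hid}$ with independent components, of which only $r_{obs}$ can be observed. They compare the sampled actions $x_n$ with the action $x^*_{obs}$ of a sampler that knows $r_{obs}$. For $N$ actions and cumulative uncertainty $\Gamma_T$, their Theorem 4.1 states that

$$R_T:=\mathbb E\Big[\sum_{n=1}^T r(x^*_{obs})-r(x_n)\Big]\le\big(\sqrt{2\log N}+3\big)\sqrt{T\,\Gamma_T}.\tag{1}$$

The right-hand side makes no use of the law of $r_{hid}$. That law matters, however. The unobservable reward randomizes the optimal action, so a small error about $r_{obs}$ may displace only a small amount of probability. For Gumbel rewards, this effect is known from work on Gibbs sampling policies (Pedramfar and Ravanbakhsh, 2026).

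We quantify the effect for every law $\nu$ of $r_{hid}$, with arbitrary correlations across actions. We make three contributions.

(1) We introduce the *concavity defect* $D_\nu$ and prove that

$$R_T\le B_\nu(T,\Gamma_T),\qquad B_\nu(T,\Gamma):=\inf_{u>0}\Big\{\frac{2\Gamma}{u}+T\,D_\nu(u)\Big\}.\tag{2}$$

The full statement (Theorem 4.1) needs no new assumption, allows more general feedback, and implies Equation (1).

(2) We prove that Equation (2) is tight up to a universal constant for every $\nu$, $T$ and $\Gamma$ (Theorem 4.3).

(3) We characterize when the worst-case regret has order $\sqrt{T\Gamma_T}$ and when it has order $\Gamma_T$ (Theorem 4.4). We evaluate the bound for several natural laws, one of which has the exact rate $T^{1/3}\Gamma_T^{2/3}$ (Proposition 4.5). For test pass rates, we obtain a bound nearly linear in $\Gamma_T$ for every $\nu$ (Theorem 4.6).

## 2 Preliminaries

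**Notation.** The action set $\mathcal X=\mathrm{dom}(r)$ has finite size $N\ge2$. In code generation, its elements are pairs of a program and a test suite. For $y\in\mathbb R^{\mathcal X}$ we write $\max y=\max_x y(x)$, and we break ties in $\arg\max$ by a fixed order. The vector $\mathbf 1_x$ is the indicator of $x$, and $S(p)=-\sum_xp(x)\log p(x)$ is the Shannon entropy.

**Problem setting.** We abbreviate $f:=r_{obs}$ and $h:=r_{hid}$. These are independent, integrable random vectors in $\mathbb R^{\mathcal X}$. We call the law $\nu$ of $h$ the *hidden law*. The optimal action is $x^*=\arg\max(f+h)$. Using fresh randomness, the informed sampler draws $x^*_{obs}\sim\mathbb P[x^*\mid f]$, and Thompson sampling draws $x_n\sim\mathbb P[x^*\mid\mathcal H_n]$ given its history $\mathcal H_n$. The irreducible regret is $\Delta:=\mathbb E[r(x^*)-r(x^*_{obs})]$.

**Environment feedback.** The initial history $\mathcal H_1$ may contain side information. The history $\mathcal H_{n+1}$ appends $x_n$ and an arbitrary report to $\mathcal H_n$. We require that $h$ be independent of $(f,\mathcal H_1,\mathcal H_2,\dots)$. Equation (1) concerns *exact feedback*, where $\mathcal H_1$ is empty and the report is $f(x_n)$.

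Let $\mu_n:=\mathbb E[f\mid\mathcal H_n]$. Following Menet et al., we assume $\mathcal H_n$-measurable parameters $\sigma_n(x)$ with

$$\mathbb E\big[e^{\lambda(f(x)-\mu_n(x))}\mid\mathcal H_n\big]\le e^{\lambda^2\sigma_n^2(x)/2}\qquad\text{for all }\lambda\in\mathbb R,\ x\in\mathcal X,$$

and set $\Gamma_T:=\mathbb E\sum_{n=1}^T\sigma_n^2(x_n)$, which we take to be finite. An *instance* consists of the laws of $f$ and $h$, the feedback, and the parameters $\sigma_n$.

## 3 Measuring ambiguity via a concavity defect

This section defines the one feature of the hidden law that the worst-case regret depends on. Proofs and proof sketches are collected in Appendix C. For $g\in\mathbb R^{\mathcal X}$ and a probability vector $p$, let

$$\Phi(g):=\mathbb E\max(g+h),\qquad \pi_g:=\text{law of }\arg\max(g+h),\qquad F(p):=\inf_g\{\Phi(g)-\langle p,g\rangle\}.$$

The concave function $F$ is the generalized entropy of discrete choice theory (Fosgerau et al., 2020). It is bounded, since $\langle p,\mathbb Eh\rangle\le F(p)\le\Phi(0)$.

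**Definition 3.1 (Concavity defect).** For $u>0$, let

$$D_\nu(u):=\sup_q\big\{\mathbb E[(F-uS)(q)]-(F-uS)(\mathbb Eq)\big\},$$

where $q$ ranges over random probability vectors on $\mathcal X$.

Thus $D_\nu(u)$ is the largest gap between $F-uS$ and its concave envelope. If $h=0$, then $F=0$ and $D_\nu(u)=u\log N$. If $h$ has i.i.d. Gumbel entries of scale $\tau$, then $F=\tau S+\mathrm{const}$ and $D_\nu(u)=(u-\tau)_+\log N$.

The defect also measures how much a random perturbation can raise $\Phi$. Call a random vector $w\in\mathbb R^{\mathcal X}$, independent of $h$, *$u$-admissible* if $\mathbb Ee^{w(x)/u}\le1$ for all $x$. Its entries may be dependent.

**Proposition 3.2 (Dual expression).** *We have*

$$D_\nu(u)=\sup\big\{\mathbb E\Phi(g+w)-\Phi(g):\ g\in\mathbb R^{\mathcal X},\ w\text{ is }u\text{-admissible}\big\}.\tag{3}$$

*The defect is nondecreasing in $u$, and it does not increase when an independent integrable vector is added to $h$. Moreover,*

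$$0\le D_\nu(u)\le\sup_g\mathbb E\Big[u\log\sum_xe^{(g+h)(x)/u}-\max(g+h)\Big]\le u\log N.\tag{4}$$

## 4 Environment feedback under unobservable rewards

### 4.1 A Bayesian regret bound that adapts to the hidden law

**Theorem 4.1 (Regret bound).** *Every instance with hidden law $\nu$ satisfies*

$$0\le R_T\le\inf_{u>0}\Bigg\{\frac{\Gamma_T}{u}+\sqrt{\frac{\Gamma_T^2}{u^2}+2T\,\Gamma_T\,\frac{D_\nu(u)}{u}}\Bigg\}\le\min\Big\{B_\nu(T,\Gamma_T),\ \sqrt{2T\,\Gamma_T\log N}\Big\}.$$

**Interpretation.** At an additive cost of at most $2\Gamma_T/u$, the theorem replaces $\log N$ by $D_\nu(u)/u$. This quantity is never larger than $\log N$, and it can be zero. The difference matters in code generation, where $\log N$ grows linearly with the maximal output length.

The regret against the true optimum is now controlled from both sides.

**Corollary 4.2.** *Every instance with hidden law $\nu$ satisfies*

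$$T\Delta\le\mathbb E\Big[\sum_{n=1}^Tr(x^*)-r(x_n)\Big]\le T\Delta+B_\nu(T,\Gamma_T).$$

*If each $\sigma_n(x)$ is nonincreasing in $n$, then also*

$$0\le\mathbb E[r(x^*)]-\Delta-\mathbb E[r(x_T)]\le B_\nu(T,\Gamma_T)/T.$$

**Predicting reward.** Menet et al. predict informally that, once $\Gamma_T$ saturates, the reward approaches the ceiling $\mathbb E[r(x^*)]-\Delta$ at rate $T^{-1/2}$. Corollary 4.2 gives a guarantee for the last round, which applies to Gaussian priors under exact feedback, for example. If $\Gamma_T$ is bounded and $D_\nu$ vanishes at some $u>0$, the rate is $O(1/T)$.

### 4.2 The bound is tight for every hidden law

Let $R^*_\nu(T,\Gamma)$ be the supremum of $R_T$ over instances with hidden law $\nu$ and $\Gamma_T\le\Gamma$.

**Theorem 4.3 (Tightness).** *Fix any hidden law $\nu$, any $T\ge1$ and any $\Gamma>0$.*

*(a) We have*

$$\tfrac1{1000}\,B_\nu(T,\Gamma)\le R^*_\nu(T,\Gamma)\le B_\nu(T,\Gamma).$$

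*(b) On a larger action set, there is an instance with exact feedback such that $\Gamma_T\le\Gamma$ and $R_T\ge\frac1{1000}B_\nu(T,\Gamma)$, and whose hidden law $\nu'$ satisfies $B_{\nu'}(T,\Gamma)\le3B_\nu(T,\Gamma)$.*

**Interpretation.** Part (a) loses no logarithmic factor and assumes nothing about $\nu$ beyond integrability. No bound in terms of $(\nu,T,\Gamma_T)$ can therefore improve Equation (2) by more than a constant. Part (b) shows that the bound is also attained in the noiseless model of Equation (1). It gives each action many aliases, much as one algorithm has many implementations.

### 4.3 Square-root regret requires ties

We call $\nu$ *$\tau$-stable* if

$$\pi_{g+t\mathbf 1_x}(x)\le e^{t/\tau}\pi_g(x)\qquad\text{for all }g\in\mathbb R^{\mathcal X},\ x\in\mathcal X,\ t\ge0.$$

This is a derivative-free form of the differential consistency of Abernethy et al. (2015).

**Theorem 4.4 (The two extreme rates).** *Fix a hidden law $\nu$.*

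*(a) If $h(x)-h(x')$ has an atom for some $x\ne x'$, then $R^*_\nu(T,\Gamma)\ge c_\nu\sqrt{T\Gamma}$ for a constant $c_\nu>0$. Otherwise, $R^*_\nu(T,\Gamma)=o(\sqrt{T\Gamma})$ as $T/\Gamma\to\infty$.*

*(b) If $\nu$ is $\tau$-stable, then $D_\nu(\tau/2)=0$, and hence $R_T\le4\Gamma_T/\tau$. Conversely, if $\sup_TR^*_\nu(T,\Gamma)<\infty$ for some $\Gamma>0$, then $\nu$ is $\tau$-stable for some $\tau>0$.*

Faster rates do not require independent ambiguity about every action. Call $h$ *additive* if $\mathcal X\subseteq\{0,1\}^m$ and $h(x)=\langle\eta,x\rangle$ with independent weights $\eta_1,\dots,\eta_m$. This models a user with unknown preferences about $m$ design choices, where $m$ can be as small as $\log_2N$.

**Proposition 4.5 (Explicit rates).** *For $\Gamma_T>0$, the following bounds hold. They remain valid if any independent integrable vector is added to $h$.*

| | Unobservable component | Bound on $R_T$ |
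|---|---|---|
| (a) | i.i.d. Gumbel entries of scale $\tau$ | $2\Gamma_T/\tau$ |
| (b) | independent entries with hazard rate at most $1/\tau$, e.g., Laplace of scale $\tau$ | $4\Gamma_T/\tau$ |
| (c) | Gaussian with covariance $\succeq\tau^2I$ | $13(\Gamma_T/\tau)\sqrt{\log(e+NT\tau^2/\Gamma_T)}$ |
| (d) | additive, Laplace weights of scale $\tau$ | $4m\Gamma_T/\tau$ |
| (e) | additive, weights with densities at most $1/\tau$ | $4(mT\,\Gamma_T^2/\tau)^{1/3}$ |

*The constant $2$ in (a) cannot be lowered uniformly in $N$. In (e), let $\mathcal X=\{0,1\}^m$ and let the weights be uniform on $[0,\tau]$. Then $R^*_\nu(T,\Gamma)=\Theta\big((mT\Gamma^2/\tau)^{1/3}\big)$ for $\Gamma\le mT\tau^2$, with universal constants.*

### 4.4 Pass rates remove the square root for every hidden law

The lower bounds above allow arbitrarily fine observable rewards. A pass rate on at most $K$ tests instead moves in steps of at least $1/K$. This gives a second route to a fast rate, which tolerates ties.

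**Theorem 4.6 (Pass rates).** *Suppose that, for each $x$, distinct possible values of $f(x)$ differ by at least $1/K$. If $\Gamma_T>0$, then for every hidden law,*

$$R_T\le5K\,\Gamma_T\log\Big(e+\frac{NT}{K^2\,\Gamma_T}\Big).$$

## 5 Conclusion

We determined how the law of the unobservable reward affects the worst-case regret of Thompson sampling. Task ambiguity lowers the reward ceiling by $\Delta$, and its concavity defect sets the speed at which that ceiling is approached. The square-root rate of Equation (1) is one extreme, and it requires both hidden rewards that can tie and arbitrarily fine observable rewards.

## References

- J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. NeurIPS, 2019.
- S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. Operations Research, 2012.
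- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing, 2006.
- X. Chen, M. Lin, N. Schärli, D. Zhou. Teaching large language models to self-debug. ICLR, 2024.
- M. Fosgerau, E. Melo, A. de Palma, M. Shum. Discrete choice and rational inattention: a general equivalence result. International Economic Review, 2020.
- S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. NeurIPS, 2025.
- K. Ji, Q. Zhao, H. Zhao, Q. Di, Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
- M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.
- Z. Li, A. Tewari. Beyond the hazard rate: more perturbation algorithms for adversarial multi-armed bandits. arXiv:1702.05536, 2017.
- N. Menet, M. Hersche, A. Krause, A. Rahimi. A theoretical analysis of test-driven code generation. arXiv:2602.06098, 2026.
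- S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS, 2019.
- M. Pedramfar, S. Ravanbakhsh. The tilted sampling problem: optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026.
- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research, 2014.
- D. Russo, J. Zou. How much does your data exploration overfit? Controlling bias via information usage. IEEE Transactions on Information Theory, 2020.
- N. Shinn et al. Reflexion: language agents with verbal reinforcement learning. NeurIPS, 2023.
- S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
- H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. ICML, 2025.

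## A Limitations and negative results

**Scope.** We analyze exact Thompson sampling and report no experiments. The lower bounds concern this policy, not all policies. Theorem 4.3(a) uses uninformative reports, while part (b) uses exact feedback but enlarges the action set. For a fixed action set under exact feedback, each action is informative only once, and we do not claim tightness as $T\to\infty$.

**Independence cannot simply be dropped.** Let $\mathcal X=\{0,1,2\}$ and let $\xi\in\{0,1\}$ be a fair bit. Set $r(x)=\mathbf 1\{x=\xi\}$ and $r_{obs}=(1,1,\xi)$, with exact feedback. Thompson sampling never plays action $2$, so $\Gamma_T=0$. The informed sampler knows $\xi$, so $R_T=T/2$.

## B Related work

**Regret of Thompson sampling.** Our reduction to one round is the probability-matching argument of Russo and Van Roy (2014), as adapted by Menet et al. (2026). The resulting quantity is a selection bias in the sense of Russo and Zou (2020), who bound such biases by mutual information and show that randomization reduces them. The branch $\sqrt{2T\Gamma_T\log N}$ of Theorem 4.1 also follows from their method.

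Sharper bounds for Gaussian process bandits (Iwazaki, 2025; Takeno and Iwazaki, 2026) exploit the kernel and have no unobservable component. The lenient regret bounds of Takeno and Iwazaki, which count only errors above a threshold, are the closest analogue of Theorem 4.6.

**Regularized bandits.** KL regularization is known to give logarithmic regret (Zhao et al., 2025; Ji et al., 2026). The closest result to ours is by Pedramfar and Ravanbakhsh (2026). For a Gumbel hidden law, our policy is their $\mathrm{TS}^2$ and $R_T$ equals their Bayesian sampling regret. They bound it by a sum of squared confidence widths plus a failure term. Proposition 4.5(a) is a version of their bound with subgaussian parameters in place of widths, no failure term, and a sharp constant. What is new here is the two-sided characterization for arbitrary hidden laws.

**Perturbed maximizers.** Hazard rates and stability are established tools for follow-the-perturbed-leader (Abernethy et al., 2015, 2019; Li and Tewari, 2017; Wei, 2026). That a bounded hazard rate implies stability is due to Abernethy et al. (2015). In Proposition 4.5, the shift argument for (d) is as in Neel et al. (2019), and the argument for (e) is an entropy version of the winner-gap argument of Beier and Vöcking (2006). Lemma C.2 compares dependent and independent unions, an instance of the correlation gap (Agrawal et al., 2012).

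## C Proofs

### C.1 Discussion of assumptions

Under exact feedback, the histories are functions of $f$ and the sampler's random seeds. Independence of $f$ and $h$ then gives the independence required in Section 2, so our setting contains that of Equation (1). All statements are invariant under a common rescaling of the rewards, the parameters $\sigma_n$, and the scales $u$ and $\tau$.

### C.2 Proof sketches

**Proof sketch of Theorem 4.1.** We amplify the posterior fluctuation of $f$ and subtract a multiple of $\sigma_n^2$, which makes it admissible. Evaluating the perturbed maximum at $x^*$ produces the regret, and Equation (3) bounds the result.

**Proof sketch of Theorem 4.3.** A perturbation that nearly attains Equation (3) may have dependent entries and rare large values, so it need not yield a prior with small uncertainty. We imitate it by a mixture of independent three-point perturbations. The imitation keeps a constant fraction of each tail and has much less negative drift. It therefore retains a constant fraction of the gain, and one component of the mixture is a hard prior.

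### C.3 Main results

**Proof of Proposition 3.2.** The vector $\pi_g$ is a subgradient of the convex function $\Phi$ at $g$. Hence $\Phi(g)\ge\langle p,g\rangle+F(p)$ for every probability vector $p$, with equality at $p=\pi_g$. For a random probability vector $q$, write $p=\mathbb Eq$ and

$$I:=S(p)-\mathbb ES(q)=\mathbb E\sum_xq(x)\log\frac{q(x)}{p(x)}.$$

The objective in Definition 3.1 is $uI+\mathbb EF(q)-F(p)$.

Given $g$ and a $u$-admissible $w$, take $q=\pi_{g+w}$. For each $x$ with $p(x)>0$, apply the inequality $ab\le a\log(a/c)-a+ce^b$ with $a=q(x)$, $b=w(x)/u$ and $c=p(x)$. Summing and taking expectations gives $\mathbb E\langle q,w\rangle\le uI$. Therefore

$$\mathbb E\Phi(g+w)=\langle p,g\rangle+\mathbb E\langle q,w\rangle+\mathbb EF(q)\le\Phi(g)-F(p)+uI+\mathbb EF(q)\le\Phi(g)+D_\nu(u).$$

Conversely, given $q$ and $\varepsilon\in(0,1)$, let $w(x)=u\log(\varepsilon+(1-\varepsilon)q(x)/p(x))$, with $w(x)=0$ if $p(x)=0$. This vector is $u$-admissible, and $\mathbb E\langle q,w\rangle\ge uI+u\log(1-\varepsilon)$. Thus

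$$\mathbb E\Phi(g+w)-\Phi(g)\ge uI+u\log(1-\varepsilon)+\mathbb EF(q)-\big(\Phi(g)-\langle p,g\rangle\big).$$

Taking the supremum over $g$ and letting $\varepsilon\to0$ proves Equation (3).

By Jensen's inequality, a $u$-admissible vector is $u'$-admissible for all $u'\ge u$, which gives monotonicity. An independent summand of $h$ can be conditioned on and absorbed into $g$. For Equation (4), the choice $w=0$ gives the lower bound. The upper bounds follow from

$$\mathbb E\max(y+w)\le u\,\mathbb E\log\sum_xe^{(y+w)(x)/u}\le u\log\sum_xe^{y(x)/u}\le\max y+u\log N,$$

applied conditionally on $y=g+h$. ∎

**Proof of Theorem 4.1.** Let $\rho_n:=\mathbb E[r(x^*_{obs})-r(x_n)]$, $s_n^2:=\mathbb E\sigma_n^2(x_n)$ and $\bar h:=\mathbb Eh$.

The pair $(f,x^*_{obs})$ is independent of $h$ and has the law of $(f,x^*)$. Hence $\mathbb Er(x^*_{obs})=\mathbb E(f+\bar h)(x^*)$. Given $\mathcal H_n$, the action $x_n$ is independent of $(f,h)$ and has the law of $x^*$. Hence $\mathbb Er(x_n)=\mathbb E(\mu_n+\bar h)(x^*)$. It follows that

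$$\rho_n=\mathbb E(f-\mu_n)(x^*),\qquad s_n^2=\mathbb E\sigma_n^2(x^*).\tag{5}$$

Write $\mathbb E_n$ for expectation given $\mathcal H_n$. Under this conditioning, $h$ has law $\nu$ and is independent of $f$. By Jensen's inequality,

$$\mathbb E_n(f+h)(x^*)=\mathbb E_n\Phi(f)\ge\Phi(\mu_n)\ge\mathbb E_n(\mu_n+h)(x^*).\tag{6}$$

In particular, $\rho_n\ge0$.

Fix $u,\theta>0$. By subgaussianity, the vector

$$w:=(1+\theta)(f-\mu_n)-\frac{(1+\theta)^2}{2u}\sigma_n^2$$

is $u$-admissible given $\mathcal H_n$. Using Equation (3) and then Equation (6),

$$\Phi(\mu_n)+D_\nu(u)\ge\mathbb E_n(\mu_n+w+h)(x^*)\ge\Phi(\mu_n)+\theta\,\mathbb E_n(f-\mu_n)(x^*)-\frac{(1+\theta)^2}{2u}\mathbb E_n\sigma_n^2(x^*).$$

Cancelling $\Phi(\mu_n)$ and taking expectations yields

$$\theta\rho_n\le\frac{(1+\theta)^2}{2u}s_n^2+D_\nu(u).\tag{7}$$

Sum over $n$, and put $a=\Gamma_T/(2u)$ and $b=TD_\nu(u)$. Then $R_T\le2a+\theta a+(a+b)/\theta$. The infimum over $\theta$ is $2a+2\sqrt{a(a+b)}$, which is the expression in the theorem. It is at most the value $4a+b$ at $\theta=1$, which gives $B_\nu(T,\Gamma_T)$. The remaining bound follows from $D_\nu(u)\le u\log N$ as $u\to\infty$. ∎

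**Proof of Corollary 4.2.** The total regret equals $T\Delta+R_T$, which gives the first claim. If each $\sigma_n(x)$ is nonincreasing, then so is $s_n^2$ by Equation (5). Thus $s_T^2\le\Gamma_T/T$. The second claim follows from $\rho_T\ge0$ and Equation (7) with $\theta=1$. ∎

**Proof of Theorem 4.3.** The upper bound is Theorem 4.1. Write $B:=B_\nu(T,\Gamma)$. Taking $q$ uniform on the vertices of the simplex gives $D_\nu(u)\ge u\log N-O(1)$, so $B>0$.

A *simple prior* $P$ is a finitely supported law of $f$ with independent entries, together with valid subgaussian parameters $\sigma(x)$. For $(f,h)\sim P\otimes\nu$, define

$$\rho(P):=\mathbb E(f-\mathbb Ef)(x^*),\qquad s^2(P):=\mathbb E\sigma^2(x^*),\qquad\alpha(P):=\min\Big\{1,\frac{\Gamma}{Ts^2(P)}\Big\},$$

with $\alpha(P)=1$ if $s^2(P)=0$. Put $R:=B/995$ and suppose that $T\alpha(P)\rho(P)\le R$ for all simple $P$. Then $\rho(P)\le(R/\Gamma)s^2(P)+R/T$ for all such $P$. Lemma C.2 gives $D_\nu(u)\le18R/T$ at $u=\Gamma/(486R)$. Hence $B\le972R+18R<B$, a contradiction. We may therefore fix a simple prior $P$ with

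$$T\alpha\rho>B/995,\qquad T\alpha s^2\le\Gamma.$$

*Part (a).* Let $\mathcal H_1$ reveal a coin that shows heads with probability $\alpha$. On heads, draw $f\sim P$ and set $\sigma_n=\sigma$. On tails, set $f=0$ and $\sigma_n=0$. Let all reports be empty, so that the posterior never changes. By Equation (5), $R_T=T\alpha\rho$ and $\Gamma_T=T\alpha s^2$.

*Part (b).* Choose $\alpha'<\alpha$ with $T\alpha'\rho>B/1000$. Then $T\alpha's^2<\Gamma$. On $\mathcal X\times\{1,\dots,M\}$, let $\nu'$ be the law of

$$h'(x,j):=h(x)+\tau\gamma_j,\tag{8}$$

where the $\gamma_j$ are independent standard Gumbel variables. Within each block $j$, break ties by the order on $\mathcal X$. Draw the first $\lfloor\alpha'M\rfloor$ blocks $f_j:=f(\cdot,j)$ independently from $P$, set the others to zero, and use exact feedback.

Let $C$ bound all $|f(x)|$ and $\sigma(x)$ under $P$. Given $\mathcal H_n$, a block in which no action has been played retains its prior. We give it the parameters $\sigma$ or $0$ accordingly. We give the other blocks, of which there are fewer than $T$, the parameter $C$. This is valid by Hoeffding's lemma.

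Let $x_j^*:=\arg\max(f_j+h)$. Given $(f,h,\mathcal H_n)$, the optimal action is $(x_j^*,j)$ with probability $a_j\propto\exp(\max(f_j+h)/\tau)$. These probabilities satisfy $e^{-2C/\tau}\le Ma_j\le e^{2C/\tau}$. Equation (5) becomes

$$\rho_n=\mathbb E\sum_ja_j\,(f-\mu_n)(x_j^*,j),\qquad s_n^2=\mathbb E\sum_ja_j\,\sigma_n^2(x_j^*,j).$$

The factors multiplying $a_j$ are bounded, so replacing $a_j$ by $1/M$ changes each expression by $O(1/\tau)$. After this replacement, the played blocks contribute $O(T/M)$. Given $\mathcal H_n$, each unplayed block drawn from $P$ contributes $\rho/M$ and $s^2/M$, respectively. Hence $R_T\to T\alpha'\rho$ and $\Gamma_T\to T\alpha's^2$ as $M,\tau\to\infty$.

Finally, choose $u$ with $\Gamma/u+TD_\nu(2u)\le1.4B$. Lemma C.3 gives $B_{\nu'}(T,\Gamma)\le2.8B+o(1)$. All claims therefore hold for large $M$ and $\tau$. ∎

**Proof of Theorem 4.4.** By Theorem 4.3(a), we may replace $R^*_\nu$ by $B_\nu$.

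*Part (a).* Suppose that $h(x')-h(x)=c$ with probability $a>0$. Let $g(x)=c$ and $g(x')=0$, and send all other entries of $g$ to $-\infty$. Let $w(x)=u\log(1\pm\varepsilon)$ with a fair sign, and $w=0$ elsewhere. By Equation (3) and dominated convergence,

$$D_\nu(u)\ge\mathbb E\psi(w(x))-\psi(0),\qquad\psi(t):=\mathbb E\max\{t+c+h(x),\,h(x')\}.$$

With $b:=\mathbb P[c+h(x)>h(x')]\le1$, we have $\psi(t)-\psi(0)\ge bt+at_+$. Hence

$$D_\nu(u)\ge\tfrac u2\big[\log(1-\varepsilon^2)+a\log(1+\varepsilon)\big]=:c'u.$$

For small $\varepsilon$ we have $c'>0$, and so $B_\nu(T,\Gamma)\ge\sqrt{8c'T\Gamma}$.

Suppose instead that no difference has an atom. Equation (4) and $\log(1+t)\le t$ give

$$\frac{D_\nu(u)}u\le\sum_{x\ne x'}\sup_{c\in\mathbb R}\mathbb Ee^{-|h(x)-h(x')-c|/u}.$$

The right-hand side tends to $0$ as $u\to0$, because continuous distribution functions are uniformly continuous. With $u=A\sqrt{\Gamma/T}$, we get $B_\nu(T,\Gamma)/\sqrt{T\Gamma}\le2/A+AD_\nu(u)/u$. Let $T/\Gamma\to\infty$ and then $A\to\infty$.

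*Part (b).* Let $\nu$ be $\tau$-stable. The probability $\pi_g(x)$ is nonincreasing in $g(x')$ for every $x'\ne x$. For a vector $v\ge0$ and $t\ge0$, this gives

$$\pi_{g+tv}(x)\le\pi_{g+tv(x)\mathbf 1_x}(x)\le e^{tv(x)/\tau}\pi_g(x).$$

For $v\le0$, both inequalities are reversed. In either case,

$$\Phi(g+v)-\Phi(g)=\int_0^1\langle\pi_{g+tv},v\rangle\,dt\le\tau\sum_x\pi_g(x)\big(e^{v(x)/\tau}-1\big).$$

Any vector $w$ is the average of $2\max\{w,0\}$ and $2\min\{w,0\}$, taken entrywise. By convexity,

$$\Phi(g+w)-\Phi(g)\le\frac\tau2\sum_x\pi_g(x)\big(e^{2w(x)/\tau}-1\big).$$

Equation (3) now gives $D_\nu(\tau/2)=0$.

Conversely, suppose that $B_\nu(T,\Gamma)<C$ for all $T$. For each $T$ there is then some $u_T\ge\tau:=2\Gamma/C$ with $D_\nu(u_T)\le C/T$. By monotonicity, $D_\nu(\tau)=0$.

Fix $g$ and $x$, and let $\psi(t):=\Phi(g+t\mathbf 1_x)$. For a positive two-valued variable $Z$, apply Equation (3) at the base point $g+\tau\log(\mathbb EZ)\mathbf 1_x$ with $w=\tau\log(Z/\mathbb EZ)\mathbf 1_x$. This shows that $z\mapsto\psi(\tau\log z)$ is concave. Comparing its one-sided derivatives at $e^{t/\tau}$ and at $1$ gives, for $t\ge0$,

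$$\pi_{g+t\mathbf 1_x}(x)\le\psi'_+(t)\le e^{t/\tau}\psi'_-(0)\le e^{t/\tau}\pi_g(x).$$

The outer inequalities hold because $\pi$ is a subgradient of $\Phi$. ∎

**Proof of Proposition 4.5.** Each upper bound comes from a bound on $D_\nu$ and Equation (2). The claim about independent summands thus follows from Proposition 3.2.

*(a)* Here $\Phi(g)=\tau\log\sum_xe^{g(x)/\tau}+\mathrm{const}$, so $F=\tau S+\mathrm{const}$ and $D_\nu(\tau)=0$.

For sharpness, take $T=1$. Let the $f(x)$ be i.i.d., equal to $a:=(1+\varepsilon)\tau\log(1/q)$ with probability $q<1/2$ and to $0$ otherwise. By the inequality of Kearns and Saul (1998), they are subgaussian with $\sigma^2=a^2(1-2q)/(2\log\frac{1-q}q)$. As $N\to\infty$, the law of large numbers gives

$$\mathbb P[f(x^*)=a]\to\frac{qe^{a/\tau}}{1-q+qe^{a/\tau}}.$$

This tends to $1$ as $q\to0$. In the iterated limit, $R_1/\Gamma_1\to2/((1+\varepsilon)\tau)$.

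*(b)* Each survival function satisfies $\mathbb P[h(x)>a-t]\le e^{t/\tau}\mathbb P[h(x)>a]$ for $t\ge0$. Conditioning on the other entries shows that $\nu$ is $\tau$-stable. Apply Theorem 4.4(b).

*(c)* After rescaling and removing an independent summand, we may assume that $\tau=1$ and that $h$ has i.i.d. standard normal entries. The normal hazard rate $\lambda$ is increasing, and $b\le\lambda(b)\le2b$ for $b\ge1$.

Let $h'$ have i.i.d. entries with hazard rate $\min\{\lambda(\cdot),\lambda(b)\}$, coupled to $h$ through quantiles. Then $h'\ge h$, with equality where $h\le b$, and

$$\mathbb E[h'(x)-h(x)]\le\mathbb E(h'(x)-b)_+=\mathbb P[h(x)>b]/\lambda(b)\le e^{-b^2/2}.$$

Replacing $h$ by $h'$ therefore raises $\Phi$ by an amount in $[0,Ne^{-b^2/2}]$. By (b), the defect of $h'$ vanishes at $1/(4b)$. Hence $D_\nu(1/(4b))\le Ne^{-b^2/2}$ and $R_T\le8b\Gamma_T+NTe^{-b^2/2}$. The choice $b^2=2\log(e+NT/\Gamma_T)$ gives $R_T\le9b\Gamma_T$, and $9\sqrt2<13$.

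*(d)* Let $v\in\{-1,1\}^m$ have entries $v_i=2x_i-1$. Then $\langle v,x-x'\rangle\ge1$ for all $x'\ne x$. If $x$ maximizes $g+t\mathbf 1_x+\langle\eta,\cdot\rangle$, it therefore also maximizes $g+\langle\eta+tv,\cdot\rangle$. Ties have probability zero, and the shift by $tv$ changes the density of $\eta$ by a factor of at most $e^{mt/\tau}$. Hence $\nu$ is $(\tau/m)$-stable.

*(e)* Let $y=g+h$, and let $p_t\propto e^{y/t}$ be the Gibbs distribution on $\mathcal X$. Differentiating in $t$ shows that

$$u\log\sum_xe^{y(x)/u}-\max y=\int_0^uS(p_t)\,dt.$$

The entropy $S(p_t)$ is at most the sum of the entropies of the $m$ bits. Under $p_t$, bit $i$ is either constant or has log-odds $(\eta_i+c)/t$, where $c$ does not depend on $\eta_i$. Integrating over $\eta_i$ bounds its expected entropy by

$$\frac t\tau\int_0^1\frac{-q\log q-(1-q)\log(1-q)}{q(1-q)}\,dq=\frac{\pi^2t}{3\tau}.$$

Equation (4) gives $D_\nu(u)\le\pi^2mu^2/(6\tau)$. Optimizing over $u$ gives the claim, with constant $3(\pi^2/6)^{1/3}<4$.

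For the lower bound, take $g(x)=-\tau\sum_ix_i$, so that $\Phi(g)=0$. Let $w(x)=\sum_ix_iw_i$, where $w_i=u\log(1\pm\frac12)$ with independent fair signs. This vector is $u$-admissible. For $u\le\tau$,

$$D_\nu(u)\ge m\,\mathbb E(\eta_1-\tau+w_1)_+=\frac{m(u\log1.5)^2}{4\tau}\ge\frac{mu^2}{25\tau}.$$

Let $u_0:=(\Gamma\tau/(mT))^{1/3}\le\tau$. In Equation (2), keep the first term for $u\le u_0$ and the second for $u\ge u_0$. By monotonicity of $D_\nu$, this gives $B_\nu(T,\Gamma)\ge\frac1{25}(mT\Gamma^2/\tau)^{1/3}$. Apply Theorem 4.3(a). ∎

**Proof of Theorem 4.6.** Given $\mathcal H_n$, let $f'$ be a fresh posterior draw of $f$, and set $Y:=f-f'$. By Equation (5), $\rho_n=\mathbb EY(x^*)$. For $u>0$, subgaussianity shows that

$$E_x:=\exp\big(2Y(x)/u-4\sigma_n^2(x)/u^2\big)$$

has expectation at most $1$. If $Y(x)-4\sigma_n^2(x)/u$ is positive, then $Y(x)\ge1/K$, and so

$$Y(x)-4\sigma_n^2(x)/u\le u\exp\big(Y(x)/u-4\sigma_n^2(x)/u^2\big)\le ue^{-1/(Ku)}E_x.$$

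The outer inequality is trivial otherwise. Evaluate it at $x^*$, bound $E_{x^*}$ by $\sum_xE_x$, and sum over rounds. This gives

$$R_T\le4\Gamma_T/u+NTue^{-1/(Ku)}.$$

Take $u=1/(K\ell)$ with $\ell:=\log(e+NT/(K^2\Gamma_T))\ge1$. The two terms are then at most $4K\Gamma_T\ell$ and $K\Gamma_T$. ∎

### C.4 Lemmas

**Lemma C.1 (Truncation).** *If $w$ is $u$-admissible, there is a $2u$-admissible $\bar w\ge w$ with $\bar w\ge-2u\log2$ and $\mathbb Ee^{|\bar w(x)|/(2u)}\le3$ for all $x$.*

*Proof.* Take $\bar w:=2u\log((1+e^{w/u})/2)$. The inequality between arithmetic and geometric means gives $\bar w\ge w$. Admissibility and the lower bound are immediate. The last claim holds because $e^{|t|}\le e^t+2$ for $t\ge-\log2$. ∎

**Lemma C.2 (Simple priors realize the defect).** *Let $U>0$ and $L\ge0$. If $\rho(P)\le s^2(P)/U+L$ for every simple prior $P$, then $D_\nu(U/486)\le18L$.*

*Proof.* Rescale so that $U=243$. By Equation (3) and Lemma C.1, it suffices to prove $\mathbb E\Phi(g+w)-\Phi(g)\le18L$ for every $g$ and every $w$ with

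$$\mathbb Ee^{w(x)}\le1,\qquad w(x)\ge-\log2,\qquad\mathbb Ee^{|w(x)|}\le3\qquad\text{for all }x.$$

*Step 1: three-point variables.* For $k>0$, let $V_k$ take each of the values $\pm3k$ with probability $\frac12e^{-k/2}$, and the value $0$ otherwise. Let $V_0=0$. We claim that $V_k$ is subgaussian with

$$\varsigma_k^2:=\min\{9k^2,\,18k\}.$$

The first value follows from Hoeffding's lemma. For the second, put $\ell=k/2$ and $a=3k\lambda$. The inequalities $e^{-\ell}\le j!/\ell^j$ and $(2j)!\ge2^j(j!)^2$ give

$$\mathbb Ee^{\lambda V_k}=1+\sum_{j\ge1}\frac{e^{-\ell}a^{2j}}{(2j)!}\le e^{a^2/(2\ell)}=e^{18k\lambda^2/2}.$$

*Step 2: a mixture of simple priors.* Draw $k_x$ independently across $x$. On $(0,\infty)$, its law is $\frac14e^{k/2}\,\mathbb P[|w(x)|\in dk]$, and the remaining mass is placed at $0$. The mass on $(0,\infty)$ is at most $\sqrt3/4<1/2$. Given all $k_x$, draw independently

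$$z(x):=V_{k_x}-\varsigma_{k_x}^2/U.$$

Conditionally on the $k_x$, the law of $f:=g+z$ is a simple prior $P$ with $\sigma(x)=\varsigma_{k_x}$. Under this prior,

$$\mathbb E\Phi(f)=\mathbb E(g+h)(x^*)+\rho(P)-s^2(P)/U\le\Phi(g)+L.$$

Averaging over the $k_x$ gives

$$\mathbb E\Phi(g+z)-\Phi(g)\le L.\tag{9}$$

*Step 3: tails and drift of $z$.* The entries of $z$ are independent, and each is zero with probability at least $1/2$. Since $\varsigma_k^2/U\le k$, the events $V_{k_x}=\pm3k_x$ imply $\pm z(x)\ge2k_x$. For both signs and all $t>0$, it follows that

$$\mathbb P[\pm z(x)\ge t]\ge\tfrac18\,\mathbb P[2|w(x)|\ge t].\tag{10}$$

Next, $t^2e^{|t|/2}\le6(e^t-1-t)$ for $t\ge-\log2$. For $t\ge0$, this follows by comparing power series, since $(j+1)(j+2)2^{-j}\le3$ for all $j\ge0$. For $t\in[-\log2,0]$, it follows from $e^t-1-t\ge t^2/4$ and $e^{|t|/2}\le\sqrt2$. Hence

$$\mathbb E\varsigma_{k_x}^2\le\tfrac94\,\mathbb E\big[w(x)^2e^{|w(x)|/2}\big]\le\tfrac{27}2\,\mathbb E\big[e^{w(x)}-1-w(x)\big]\le-\tfrac{27}2\,\mathbb Ew(x).$$

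In particular, $z$ is integrable. Since $U=243$, we obtain

$$\mathbb Ez(x)\ge\tfrac1{18}\,\mathbb Ew(x).\tag{11}$$

*Step 4: comparison at a fixed vector.* Fix $y\in\mathbb R^{\mathcal X}$. Let $x_0$ maximize $y$, let $x_1$ maximize $y$ on $\mathcal X\setminus\{x_0\}$, and put $G_x:=y(x_0)-y(x)$. For every vector $v$,

$$\max(y+v)-\max y=v(x_0)+Q(v),\qquad Q(v):=\max_{x\ne x_0}\big(v(x)-v(x_0)-G_x\big)_+.\tag{12}$$

Define

$$A_0:=\mathbb E\big(2|w(x_0)|-G_{x_1}\big)_+,\qquad A_1:=\mathbb E\max_{x\ne x_0}\big(2|w(x)|-G_x\big)_+.$$

Because $G_x\ge(G_x+G_{x_1})/2$ for $x\ne x_0$, we have $\mathbb EQ(w)\le(A_0+A_1)/2$.

We bound $\mathbb EQ(z)$ from below in two ways. First, restrict to the event $z(x_1)=0$. Independence and Equation (10) give

$$\mathbb EQ(z)\ge\tfrac12\,\mathbb E\big(-z(x_0)-G_{x_1}\big)_+\ge A_0/16.$$

Second, for $t>0$ let $\Sigma_t:=\sum_{x\ne x_0}\mathbb P[2|w(x)|\ge G_x+t]$. Independence, Equation (10) and a union bound give

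$$\mathbb P\Big[\max_{x\ne x_0}(z(x)-G_x)\ge t\Big]\ge1-e^{-\Sigma_t/8}\ge\tfrac19\min\{1,\Sigma_t\}\ge\tfrac19\,\mathbb P\Big[\max_{x\ne x_0}(2|w(x)|-G_x)\ge t\Big].$$

Integrating over $t$ and restricting to the independent event $z(x_0)=0$ yields $\mathbb EQ(z)\ge A_1/18$.

Together, the two bounds give $\mathbb EQ(z)\ge(A_0+A_1)/36\ge\mathbb EQ(w)/18$. With Equations (11) and (12), we conclude that

$$\mathbb E\max(y+z)-\max y\ge\tfrac1{18}\big(\mathbb E\max(y+w)-\max y\big).$$

The construction of $z$ does not depend on $y$. We may therefore set $y=g+h$ and average over $h$. Equation (9) completes the proof. ∎

**Lemma C.3 (Aliases preserve the defect).** *For the law $\nu'$ of Equation (8) and any fixed $u>0$, we have $D_{\nu'}(u)\le D_\nu(2u)+o(1)$ as $\tau\to\infty$, uniformly in $M$.*

*Proof.* Rescale so that $2u=1$. By Lemma C.1, it suffices to bound the gain in Equation (3) for a base point $g=(g_j)$ and a $1$-admissible $w=(w_j)$ with $\mathbb Ee^{\|w_j\|_\infty}\le3N$ for each block $j$. Set

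$$Z_j:=\max(g_j+w_j+h)-\max(g_j+h),$$

and define a probability vector by $a_j(h)\propto\exp(\max(g_j+h)/\tau)$. Then $|Z_j|\le\|w_j\|_\infty$, and $\mathbb EZ_j\le D_\nu(1)$ by Equation (3).

Integrating out the Gumbel variables shows that the gain equals

$$\mathbb E\,\tau\log\sum_ja_j(h)e^{Z_j/\tau}\le\mathbb E\sum_ja_j(h)\,\tau\big(e^{Z_j/\tau}-1\big).$$

For $\tau\ge2$, Taylor's theorem and $t^2\le8e^{|t|/2}$ give $\tau(e^{t/\tau}-1)\le t+4e^{|t|}/\tau$. Since $w$ is independent of $h$, both $\mathbb E[e^{|Z_j|}\mid h]$ and $|\mathbb E[Z_j\mid h]|$ are at most $3N$. The gain is therefore at most

$$\sum_ja_j(0)\,\mathbb EZ_j+3N\,\mathbb E\|a(h)-a(0)\|_1+\frac{12N}\tau.$$

The first term is at most $D_\nu(1)$. Moreover, $\|a(h)-a(0)\|_1\le\min\{2,\ e^{2\|h\|_\infty/\tau}-1\}$. By dominated convergence, the last two terms tend to zero uniformly in $g$, $w$ and $M$. ∎
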